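\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\wick}[1]{\,{:}#1{:}\,}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\proof}{\noindent{\it Proof. }}
\newcommand{\fin}{\hfill$\square$\medskip}
\newtheorem{lmm}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{coro}{Corollary}

\begin{document}

\title{Global errors of recursive regression estimators under strong mixing: asymptotic normality and its failure above dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the integrated errors of the recursive kernel regression estimators $r_n^\ell$, which run from the Ahmad--Lin estimate ($\ell=0$) to the Devroye--Wagner estimate ($\ell=1$), for strongly mixing data in dimension $d$. All of them are known to be asymptotically normal at each point. We show that their global errors need not be, and we find the exact boundary. For a bandwidth of order $n^{-1/(d+4)}$, bounded responses and under a nondegeneracy condition, the $L^p$ error, $1\le p<\infty$, is asymptotically normal if and only if $d(1-2\ell)\le4$. Beyond this boundary the normalized error converges in quadratic mean to a non-Gaussian series dominated by the first observations. We obtain limit theorems for all convex losses of polynomial growth, and the phase diagram of the integrated squared error. For the goodness-of-fit statistic built on the Ahmad--Lin estimate, the critical dimension is eight.
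\end{abstract}

\section{Introduction}

This paper concerns the global accuracy of regression estimators that are updated one observation at a time. A recursive kernel estimator smooths each observation once, with the bandwidth in force when it arrives. The data need not be stored, but the early observations keep their wide kernels forever. We determine when this changes the limit theory.

The two classical recursive estimates belong to the family of Amiri \cite{Amiri1},
\begin{equation}\label{est}
r_n^\ell(x)=\frac{\sum_{i=1}^n h_i^{-d\ell}\,Y_i\,K_i(x)}{\sum_{i=1}^n h_i^{-d\ell}K_i(x)},\qquad K_i(x)=K\Big(\frac{x-X_i}{h_i}\Big),\quad 0\le\ell\le1 .
\end{equation}
The case $\ell=0$ is due to Ahmad and Lin \cite{AL}, and the case $\ell=1$ to Devroye and Wagner \cite{DW}. Under strong mixing, pointwise asymptotic normality was proved by Roussas and Tran \cite{RT} for $\ell=1$ and by Amiri \cite{Amiri2} for every $\ell$. Conditional distributions and quantiles are treated in \cite{Quant}. Amiri points out that the argument of \cite{RT}, applied to $\ell=0$, would require
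\begin{equation}\label{obst}
\frac1n\sum_{i=1}^n (h_i/h_n)^{2d}
\end{equation}
to converge, which fails for $h_n\asymp n^{-1/(d+4)}$ when $d>3$. He avoids this requirement, and the pointwise limit shows no trace of it.

Tests of fit and assessments of a whole fitted surface depend on errors integrated over $x$. For non-recursive estimators, the asymptotic normality of such errors is classical. Quadratic errors were studied by Bickel and Rosenblatt \cite{BR}, Hall \cite{Hall} and H\"ardle and Mammen \cite{HM}, and under absolute regularity by Takahata and Yoshihara \cite{TY}. For $L^p$ errors of density estimates see \cite{CH,GMZ}. In the recursive case, the closest result we know is that of Nadaraya and Babilua \cite{NB}, on the quadratic error of the density estimate with $\ell=1$. We know of no limit theorem for the integrated errors of the family (\ref{est}), even for independent data.

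We prove such theorems, and they show that the obstruction (\ref{obst}) is real. In the nondegenerate case, with $h_n\asymp n^{-1/(d+4)}$, an integrated error is asymptotically normal exactly when
$$\sum_{i\ge1}h_i^{2d(1-\ell)}=\infty .$$
Otherwise its fluctuations exceed the classical order by a power of $n$. After normalization they converge as random variables, to a limit in which each observation keeps a fixed weight. For the Ahmad--Lin estimate this happens in every dimension $d\ge5$.

The reason is that recursion creates long memory in space, even when there is none in time. At distance $th_n$, the correlation of the Ahmad--Lin error is of order $|t|^{-4}$ in every dimension. This recalls the central and non-central limit theorems for Gaussian fields \cite{BM,DM,Taqqu} and the scaling limits of random grain models \cite{KLNS}. For Gaussian fields, however, functionals of Hermite rank one have normal limits. Here they do not, because the long-range correlation is carried by a few observations.

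Section 2 contains the assumptions, the results and the preliminary lemmas. The theorems are proved in Section 3.

\section{Global errors in sequential regression estimation}

\subsection{Notation and assumptions}

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be strictly stationary with values in $\R^d\times\R$. A transformed response $m(Y_t)$, as in \cite{Amiri2}, is covered by calling it $Y_t$. Let $f$ be the density of $X_0$, and put
$$r(x)=\E(Y_0|X_0=x),\qquad V(x)=\Var(Y_0|X_0=x),\qquad U_t=Y_t-r(X_t).$$
In (\ref{est}) we set $0/0=0$. We fix a bounded Borel weight $\pi\ge0$ with compact support $\X$, bounded away from zero on some ball. The variables $x,y$ range over $\X$, and functions on $\X$ are extended by zero.

\medskip
\noindent\textbf{\underline{Assumption H1.}} The kernel $K$ is bounded, even and nonnegative, vanishes outside the unit ball, and has integral one.

\medskip
\noindent\textbf{\underline{Assumption H2.}} $h_n=h_1n^{-\nu}$ with $0<\nu<1/(d+2)$.

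\medskip
\noindent\textbf{\underline{Assumption H3.}}
\begin{description}
\item[(i)] The strong mixing coefficients of $(X_t,Y_t)$ satisfy $\alpha(k)\le e^{-\rho k}$ for some $\rho>0$.
\item[(ii)] $X_0$ and the pairs $(X_0,X_k)$, $k\ge1$, have uniformly bounded densities.
\end{description}

\noindent\textbf{\underline{Assumption H4.}}
\begin{description}
\item[(i)] $Y_0$ has moments of all orders.
\item[(ii)] Near $\X$, the functions $f$ and $r$ are $C^3$, $V$ is Lipschitz, and $fV>0$.
\end{description}

These assumptions hold throughout. The range of $\nu$ is that of \cite{Amiri2}. Assumption H3(i) is stronger than the polynomial rate stated there, and we also ask for a compactly supported kernel and more smoothness. We have not tried to weaken these conditions, since normality already fails for smooth models with independent data. We use neither absolute regularity nor joint densities of more than two observations.

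\subsection{Main results}

For $\nu t<1$ put $\beta_t=1/(1-\nu t)=\lim n^{-1}\sum_{i\le n}(h_i/h_n)^t$. Let $g=1/(\beta_{d(1-\ell)}f)$. The pointwise variance and bias constants of \cite{Amiri2} are
$$\sigma^2=\beta_{d(1-2\ell)}\,g^2fV\!\int K^2,\qquad
b=\frac{\beta_{d(1-\ell)+2}}{2\beta_{d(1-\ell)}}\sum_{j,k}\big(\partial_{jk}r+2\,\partial_j\ln f\,\partial_kr\big)\int u_ju_kK(u)\,du .$$
Set
$$Z_n=\sqrt{nh_n^d}\,(r_n^\ell-r),\qquad \lambda_n=\sqrt{nh_n^{d+4}},\qquad S_n=nh_n^{d(1-2\ell)},\qquad \kappa=\frac1{\nu d}-1+2\ell .$$
Then $S_n$ is a constant multiple of $h_n^{-d\kappa}$, and H2 gives $\kappa>2/d+2\ell$. Moreover,
$$\kappa\ge1\iff\sum_ih_i^{2d(1-\ell)}=\infty .$$
With $R=K*K$, the spatial dependence is described by
$$R_n(t)=\frac1{S_n}\sum_{i=1}^nh_i^{d(1-2\ell)}R(t/h_i),\qquad
R_\infty(t)=\int_0^1s^{-\nu d(1-2\ell)}R(s^\nu t)\,ds,\qquad
\tau_q^2=\int_{\R^d}R_n^q .$$
In particular $\tau_1^2=h_n^d\,n^{-1}\sum_{i\le n}(h_i/h_n)^{2d(1-\ell)}$, which is how (\ref{obst}) enters. For bounded $\psi$ on $\X$ let
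$$\Gamma(\psi)=\sum_{k\in\mathbb Z}\E\big[\psi(X_0)U_0\,\psi(X_k)U_k\big].$$
For independent data, $\Gamma(\psi)=\int\psi^2fV$. Finally, define
$$\Phi_n(x)=\sum_{i=1}^n\frac{K_i(x)(Y_i-r(x))-\E[K_i(x)(Y_i-r(x))]}{h_i^{d\ell}},\qquad
\Psi_n(x)=\sum_{i=1}^n\frac{K_i(x)-\E K_i(x)}{h_i^{d\ell}} .$$
Lemma \ref{limits} shows that the following limits exist almost surely, the first two when $\kappa<1$ and the third when $\kappa<1/2$:
$$\Phi(\psi)=\lim\int\psi\Phi_n,\qquad\Psi(\psi)=\lim\int\psi\Psi_n,\qquad\Phi^{(2)}(\psi)=\lim\int\psi\,(\Phi_n^2-\E\Phi_n^2).$$

Let $\mathcal G$ be the linear span of the convex functions of polynomial growth on $\R$. It contains all polynomials and all powers $|z|^p$, $p\ge1$. We write $N$ for a standard normal variable and $\mathrm{He}_q$ for the monic Hermite polynomials.

\begin{thrm}\label{T1}
Let $\nu\ge1/(d+4)$, $\mu=b\lim\lambda_n$ and $G\in\mathcal G$. Put
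$$J_n=\int G(Z_n(x))\pi(x)\,dx,\qquad G_q(x)=\E\big[G(\mu(x)+\sigma(x)N)\mathrm{He}_q(N)\big],\qquad\psi=\frac{\pi gG_1}{\sigma}.$$
\begin{description}
\item[(a)] If $\kappa>1$, then $h_n^{-d/2}(J_n-\E J_n)\law\mathcal N(0,\Sigma^2)$, where
$$\Sigma^2=\beta_{2d(1-\ell)}\Gamma(\psi)+\sum_{q\ge2}\frac1{q!}\int\pi^2G_q^2\,dx\int_{\R^d}\Big(\frac{R_\infty(t)}{R_\infty(0)}\Big)^qdt .$$
\item[(b)] If $\kappa=1$, then $(h_n^d\ln n)^{-1/2}(J_n-\E J_n)\law\mathcal N(0,\Gamma(\psi))$.
\item[(c)] If $\kappa<1$, then $S_n^{1/2}(J_n-\E J_n)\to\Phi(\psi)$ in $L^2$, and also almost surely when $G$ is a polynomial. If moreover $\Gamma(\psi)>0$, and $Y_0$ is bounded or the observations are independent, then $\Phi(\psi)$ is neither constant nor Gaussian.
\end{description}
\end{thrm}

We call a sequence \emph{asymptotically normal} if it converges in law to $\mathcal N(0,1)$ under some deterministic centring and scaling.

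\begin{coro}\label{C1}
Let $\nu=1/(d+4)$ and $G(z)=|z|^p$ with $p\ge1$. Suppose that $\Gamma(\psi)>0$, and that $Y_0$ is bounded or the observations are independent. Then
$$\int|r_n^\ell-r|^p\,\pi\ \text{ is asymptotically normal}\iff d(1-2\ell)\le4 .$$
\end{coro}

Here $G_1$ has the sign of $b$. So for independent data the condition $\Gamma(\psi)>0$ says only that $\int\pi b^2>0$. The value $\ell=1/2$, singled out in \cite{Amiri2} for technical reasons, is thus the smallest for which normality holds in every dimension.

The choice $G(z)=z$ describes the plug-in estimate of an average $\int\pi r$. For $\nu=1/(d+4)$ and $d\le3$, the ratio of the Devroye--Wagner to the Ahmad--Lin asymptotic variance is $\beta_d^2/\beta_{2d}=1-d^2/16$. For $d\ge5$ the standard deviation of the Ahmad--Lin average is of order $n^{-4/(d+4)}$ instead of $n^{-1/2}$. The pointwise variance advantage of $\ell=0$ is therefore reversed by integration.

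For the squared error we treat every bandwidth allowed by H2. Put
$$Q_n=nh_n^d\int(r_n^\ell-r)^2\pi,\qquad \varsigma^2=2\int\pi^2g^4f^2V^2 .$$

\begin{thrm}\label{T2}
Let $\psi=2\pi gb$, and suppose that $\Gamma(\psi)>0$.
\begin{description}
\item[(a)] If $\kappa\ge1$ or $d(1-2\ell)<4$, then
$$\big(\lambda_n^2\tau_1^2\,\Gamma(\psi)+\tau_2^2\varsigma^2\big)^{-1/2}(Q_n-\E Q_n)\law\mathcal N(0,1).$$
\item[(b)] If $\kappa<1$ and $d(1-2\ell)>4$, then $h_n^{-2-d\ell}(Q_n-\E Q_n)\to\Phi(\psi)$ almost surely.
\item[(c)] If $\kappa<1$ and $d(1-2\ell)=4$, the sequence in (b) converges in law to $\Phi(\psi)+\varsigma\|R_\infty\|_2N$, with $N$ independent of $\Phi(\psi)$.
\end{description}
If $Y_0$ is bounded or the observations are independent, $Q_n$ is asymptotically normal only in case (a).
\end{thrm}

In particular, under these conditions the integrated squared error of the Ahmad--Lin estimate is asymptotically normal for every $\nu$ in H2 if and only if $d\le3$.

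To test $r=r_0$ in the manner of \cite{HM}, one smooths the responses $Y_i-r_0(X_i)$. Under the null hypothesis their regression function is constant. The bias then vanishes, and the boundary moves.

\begin{thrm}\label{T3}
Suppose that $r$ is constant.
\begin{description}
\item[(a)] If $\kappa-\ell>1/2$, or if $\ell=0$ and $\kappa=1/2$, then $\tau_2^{-1}(Q_n-\E Q_n)\law\mathcal N(0,\varsigma^2)$.
\item[(b)] If $\kappa-\ell<1/2$, then almost surely
$$nh_n^{d(1-\ell)}(Q_n-\E Q_n)\longrightarrow
\begin{cases}\Phi^{(2)}(\pi g^2)-2\Psi(\pi g\sigma^2),&\ell=0,\\ -2\Psi(\pi g\sigma^2),&\ell>0.\end{cases}$$
For $\ell=0$, independent observations and bounded $Y_0$, this limit is neither constant nor Gaussian.
\item[(c)] If $\kappa-\ell=1/2$ and $\ell>0$, the sequence in (b) converges in law to the sum of $-2\Psi(\pi g\sigma^2)$ and an independent centred Gaussian variable.
\end{description}
\end{thrm}

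For $\ell=0$ and $\nu=1/(d+4)$ we have $\kappa=4/d$, so (a) applies for $d\le8$ and (b) for $d\ge9$.

\medskip
We now prepare the proofs. The letters $c,C$ denote positive constants, $\epsilon>0$ is arbitrarily small and $A$ is arbitrarily large. Multiplicative constants may depend on $\epsilon$, $A$ and the order of the moment considered, but not on $n,x,y$. A random variable is $O_*(a_n)$ if its $L^p$ norm is $O(a_n)$ for every $p<\infty$. By the Borel--Cantelli lemma, $O_*(n^{-c})$ tends to zero almost surely. We use Davydov's inequality $|\Cov(W,W')|\le8\alpha(k)^{1/2}\|W\|_4\|W'\|_4$ for variables separated by a time gap $k$.

Put $v_i=h_i^d$, $\delta_i=h_i^{-d\ell}S_n^{-1/2}$ and $\delta=\delta_n=(nv_n)^{-1/2}$. For $m\le n$ we have $\delta_m\le\delta=O(n^{-c})$, $mv_m\ge cm^c$, and
\begin{equation}\label{sm}
s_m:=m\delta_m^2v_m=S_m/S_n=(v_n/v_m)^\kappa .
\end{equation}
With $\xi=S_n^{-1/2}\Phi_n$ and $\eta=S_n^{-1/2}\Psi_n$ we have, whenever the denominator is nonzero,
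\begin{equation}\label{dec}
Z_n=\frac{\mu_n+g_n\xi}{1+\delta g_n\eta},\qquad g_n=g+O(n^{-c}),\qquad\mu_n=\lambda_n\big(b+O(n^{-c})\big).
\end{equation}
Here $g_n=nh_n^{d(1-\ell)}/\sum_ih_i^{-d\ell}\E K_i$ and $\mu_n=g_n\sum_i\delta_i\E[K_i(Y_i-r)]$. Their expansions follow from Taylor's formula, because $\nu(d(1-\ell)+2)<1$.

A \emph{kernel field} is a field of the form
$$\zeta(x)=\sum_{i=1}^n\delta_i\big(\phi_i(x)-\E\phi_i(x)\big),\qquad|\phi_i(x)|\le C(1+|Y_i|)\mathbf 1_{\{|X_i-x|\le h_i\}},$$
where $\phi_i(x)$ is a measurable function of $(x,X_i,Y_i)$ that may depend on $n$. Both $\xi$ and $\eta$ are kernel fields. Sums over $m$ run over the powers of two in $[1,n]$.

\begin{lmm}\label{cumul}
Let $\zeta_1,\dots,\zeta_k$ be kernel fields, $k\ge2$. Expand $\cum(\zeta_1(x_1),\dots,\zeta_k(x_k))$ by multilinearity, and let $C_m$ be the sum of the terms whose largest time index lies in $[m,2m)$. Then
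$$|C_m|\le Cm^{1+\epsilon}\delta_m^k\,P\big(|X_j^*-x_j|\le2h_m,\ 1\le j\le k\big),$$
where the law of $(X_1^*,\dots,X_k^*)$ does not depend on the $x_j$, and each $X_j^*$ has a density bounded by $C$.
\end{lmm}

\proof If the time indices spread over more than $m^\epsilon$, they split into two groups separated by at least $m^\epsilon/k$. The cumulant would vanish if the groups were independent. Writing it in terms of moments and applying Davydov's inequality, we see that all such terms together contribute $O(\delta_m^km^{-A})$.

There are $O(m^{1+k\epsilon})$ other tuples $(i_1,\dots,i_k)$, and for large $m$ they satisfy $h_{i_j}\le2h_m$. Each cumulant of the $\phi_{i_j}$ is a linear combination of products of moments, indexed by the partitions of $\{1,\dots,k\}$. Truncating the $Y_i$ at $m^\epsilon$ bounds such a product by
$$Cm^{k\epsilon}P(|X_j'-x_j|\le2h_m,\ 1\le j\le k)+Cm^{-A},$$
where $X'$ is $(X_{i_1},\dots,X_{i_k})$ with the parts of the partition made independent. Let $X^*$ be, with probability $1/2$, a uniformly chosen one of these vectors $X'$. Otherwise let its components be independent and uniform on a fixed large ball. The second alternative makes the probability in the statement at least $cv_m^k$. This absorbs the terms $m^{-A}$ and the small values of $m$. Finally rename $\epsilon$.\fin

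Keeping one or two of the conditions in the probability gives
\begin{equation}\label{onetwo}
|\cum(\zeta_1(x_1),\dots,\zeta_k(x_k))|\le Cn^\epsilon\delta^{k-2},\qquad\iint|\cum|\,dx\,dy\le Cn^\epsilon\delta^{k-2}\tau_1^2 .
\end{equation}
In the second bound, each $x_j$ is $x$ or $y$, and both occur.

\begin{lmm}\label{second}
Let $a$ be bounded on $\X$.
\begin{description}
\item[(a)] $\tau_q^2\sim v_n\int R_\infty^q$ if $q\kappa>1$; $\tau_q^2\asymp v_n\ln n$ if $q\kappa=1$; and $\tau_q^2\asymp S_n^{-q}$ if $q\kappa<1$.
\item[(b)] The covariance matrix of $(\xi(x),\eta(x))$ is $R_\infty(0)f(x)\,\mathrm{diag}(V(x),1)+O(n^{-c})$. Its covariances with $(\xi(y),\eta(y))$ are $O(R_n(x-y)+n^\epsilon\tau_1^2)$. If $q\ge2$ and $q\kappa\ge1$, then
$$\tau_q^{-2}\iint a(x)a(y)\Cov(\xi(x),\xi(y))^q\,dx\,dy\to\int a^2(fV)^q .$$
\item[(c)] $\Var\int a\zeta\le C\|a\|_\infty^2\tau_1^2$ for every kernel field. If $\kappa\ge1$, then $\tau_1^{-2}\Var\int a\xi\to\Gamma(a)$.
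\end{description}
\end{lmm}

\proof (a) The function $R$ is continuous, nonnegative, positive at $0$, and zero for $|t|>2$. Also $\sum_{i\le m}h_i^{d(1-2\ell)}\asymp S_m$. Hence
$$c\min(1,|t|^{-d\kappa})\mathbf 1_{\{|t|\le c/h_n\}}\le R_n(h_nt)\le C\min(1,|t|^{-d\kappa})\mathbf 1_{\{|t|\le C/h_n\}} .$$
By Riemann sums, $R_n(h_nt)\to R_\infty(t)$. Now integrate.

(b) By H3 and H\"older's inequality, the covariance of two terms $\phi_i(x)$, $\phi_j(y)$ with $i<j$ is at most $C\min\{(v_iv_j)^{1-\epsilon},\alpha(j-i)^{1/2}\}$ in absolute value. Use the first bound when $j-i\le j^\epsilon$ and the second otherwise. After renaming $\epsilon$, these terms contribute $O(o_n)$, where $o_n=\sum_{j\le n}j^\epsilon\delta_j^2v_j^2$. So do the products of means for $i=j$, and any fixed number of initial terms. The remaining terms with $i=j$ give the matrix
$$\sum_i\delta_i^2v_iR\Big(\frac{x-y}{h_i}\Big)\big[f(x)\,\mathrm{diag}(V(x),1)+O(h_i)\big].$$
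Since $o_n\le n^\epsilon\tau_1^2$, the first two claims follow.

For the third, $o_n=O(1/S_n)$ if $\kappa<1$, and $o_n=O(n^{2\epsilon}v_n)$ otherwise. In both cases $o_n^q=o(\tau_q^2)$. For any $u>0$, the terms $O(h_i)$ sum to at most $uR_n(x-y)+C_u/S_n$. Thus the covariance differs from $f(x)V(x)R_n(x-y)$ by $o(\tau_q^{2/q})$ in $L^q(\X^2)$. The mass of $R_n^q$ outside a fixed neighbourhood of $0$ is $O(S_n^{-q})=o(\tau_q^2)$. So $R_n^q/\tau_q^2$ is an approximate identity, and the claim follows.

(c) We have $\int a\zeta=\sum_i\delta_iv_i(L_i-\E L_i)$, where $L_i=v_i^{-1}\int a\phi_i$ satisfies $|L_i|\le C\|a\|_\infty(1+|Y_i|)$. Davydov's inequality bounds the variance by $C\sum\delta_i^2v_i^2\|L_i\|_4^2$, and $\sum\delta_i^2v_i^2=\tau_1^2$. For $\zeta=\xi$, Lebesgue's differentiation theorem gives $\|L_i-a(X_i)U_i\|_4\to0$. If $\kappa\ge1$ we may therefore replace $L_i$ by $a(X_i)U_i$. The limit follows, since $h_{i+k}/h_i\to1$ for each $k$ and the covariances are summable.\fin

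We use Wick products, also called multivariate Appell polynomials. The product $\wick{W_1\cdots W_q}$ is the coefficient of $t_1\cdots t_q$ in the formal series $e^{\sum t_jW_j}/\E e^{\sum t_jW_j}$. It is multilinear and centred, and $\wick{\xi^2}=\xi^2-\E\xi^2$. We need two standard facts \cite{GS}. First, every polynomial $P$ satisfies
\begin{equation}\label{wick}
P(\xi,\eta)=\sum_{j,k\ge0}\frac{\E\,\partial_1^j\partial_2^kP(\xi,\eta)}{j!\,k!}\wick{\xi^j\eta^k}.
\end{equation}
Second, arrange the factors of $p\ge2$ Wick products in $p$ rows. A \emph{diagram} is a partition of all the factors into blocks, such that each block meets at least two rows and the blocks connect all the rows. The joint cumulant of the $p$ products is the sum, over diagrams, of the products of the cumulants of the blocks.

The next lemma is the central estimate. Choosing a spanning tree according to the scales is a device borrowed from power counting in field theory \cite{Riv}.

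\begin{lmm}\label{diag}
For $1\le j\le p$, $p\ge2$, let $W_j=\int a_j(x)\wick{\zeta_{j1}(x)\cdots\zeta_{jq_j}(x)}dx$, where $q_j\ge1$, $|a_j|\le1$ and the $\zeta_{jk}$ are kernel fields. Put $\omega=\frac12\sum_j\min(q_j\kappa,1)$ and $\mathcal K=|\cum(W_1,\dots,W_p)|$.
\begin{description}
\item[(a)] $\mathcal K\le Cn^\epsilon v_n^\omega$. In particular $W_j=O_*(n^\epsilon\tau_{q_j})$.
\item[(b)] If $p\ge3$ or some $q_j\kappa<1$, then $\mathcal K\le Cv_n^\omega$. If in addition some $q_j\kappa>1$, then $\mathcal K\le Cn^{-c}v_n^\omega$.
\item[(c)] If each row contains a field with $\phi_i=0$ for $i\le n/2$, then $\mathcal K\le Cn^\epsilon v_n^{p/2}$.
\item[(d)] If $p=2$ and $q_1\kappa,q_2\kappa\ge1$, the diagrams having a block of size at least three contribute $o(\tau_{q_1}\tau_{q_2})$.
\end{description}
\end{lmm}

\proof Fix a diagram. Split the cumulant of each block $B$ as in Lemma \ref{cumul}, and fix a scale $m_B$ for each block.

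Start from $p$ unconnected rows and add the blocks in order of decreasing $m_B$. Suppose that $B$, when added, meets $e_B+1$ of the current components. In the probability attached to $B$, keep one condition in each of these components and drop the others. If $e_B=0$, the probability is then at most $Cv_{m_B}$. The incidence graph between the rows and the remaining blocks, formed by the retained conditions, is a tree. Root it at the first row and integrate from the leaves. Each child row of $B$ gives a factor $Cv_{m_B}$ by integration, and the parent row gives one more by the density bound. By (\ref{sm}), the contribution of these scales is at most
\begin{equation}\label{tree}
C\prod_Bm_B^{1+\epsilon}\delta_{m_B}^{|B|}v_{m_B}^{e_B+1}
=C\prod_Bm_B^\epsilon\,(m_Bv_{m_B})^{1-|B|/2}\,s_{m_B}^{|B|/2}\,v_{m_B}^{e_B}.
\end{equation}

For a set $\mathcal B$ of blocks, let $k(\mathcal B)$ be the number of components into which it joins the rows, and put
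$$\theta(\mathcal B)=p-k(\mathcal B)+\frac\kappa2\sum_{B\notin\mathcal B}|B| .$$
Let $\mathcal B_u=\{B:v_{m_B}\le u\}$ and $m=\max m_B$. Then $\sum_{B\in\mathcal B_u}e_B=p-k(\mathcal B_u)$, so (\ref{tree}) is at most
\begin{equation}\label{power}
Cm^{C\epsilon}\exp\Big(-\int_{v_n}^{v_1}\theta(\mathcal B_u)\frac{du}u\Big).
\end{equation}
There are only $O((\ln2m)^C)$ choices of scales with a given $m$.

A component consisting of the single row $j$ meets no block of $\mathcal B$, since blocks meet at least two rows. It contributes $q_j\kappa/2$ to $\theta(\mathcal B)$. A component with $t\ge2$ rows contributes at least $t-1\ge t/2$. Hence $\theta\ge\omega$. This proves (a), the moment bound following from the cumulant bounds.

Under the hypothesis of (b), we have $\theta(\mathcal B)>\omega$ for every nonempty $\mathcal B$. Indeed, such a $\mathcal B$ has a component with $t\ge2$ rows. If $t\ge3$, then $t-1>t/2$. If $t=2<p$, connectedness provides a block outside $\mathcal B$ that meets this component, which adds $\kappa/2$. If $t=2=p$, then $\omega<1$. Consequently (\ref{power}) is at most
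$$Cm^{C\epsilon}\,v_m^c\,v_n^\omega\,(v_n/v_m)^{\theta(\emptyset)-\omega}.$$
Sum over $m$, and note that $\theta(\emptyset)>\omega$ when some $q_j\kappa>1$. This proves (b).

In case (c), every row meets a block of scale greater than $n/4$. So $\theta(\mathcal B_u)\ge p/2$ for $u\ge4v_n$, which gives the bound.

In case (d), the first block has $e_B=1$ and the others have $e_B=0$. The factors of the latter in (\ref{tree}) increase with $m_B$, so we may replace each $m_B$ by $m$. A block of size at least three supplies a factor $(mv_m)^{-1/2}$. The total is therefore at most
$$C\sum_mm^{-c}s_m^{(q_1+q_2)/2}v_m=Cv_n\sum_mm^{-c}(v_n/v_m)^{(q_1+q_2)\kappa/2-1}.$$
This is $o(v_n)$ unless $q_1\kappa=q_2\kappa=1$. In that case it is $O(v_n)$, while $\tau_{q_1}\tau_{q_2}\asymp v_n\ln n$.\fin

\begin{lmm}\label{limits}
Let $I_q(a)=\int a\wick{\xi^q}$, and let $a,a_q,\psi$ be fixed bounded functions on $\X$.
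\begin{description}
\item[(a)] For finitely many $q$ with $q\kappa\ge1$, the variables $I_q(a_q)/\tau_q$ converge jointly, with all moments, to independent centred Gaussian variables. The variances are $\Gamma(a_1)$ for $q=1$ and $q!\int a_q^2(fV)^q$ for $q\ge2$.
\item[(b)] If $q\kappa<1$, then $S_n^{q/2}I_q(a)=\int a\wick{\Phi_n^q}$ converges, with error $O_*(n^{-c})$. If $\kappa<1$, so does $\int a\Psi_n$.
\item[(c)] If $\kappa<1<q\kappa$, then $I_q(a)/\tau_q$ is asymptotically independent of $\Phi(\psi)$, and also of $\Psi(\psi)$.
\end{description}
\end{lmm}

\proof (a) The covariances converge by Lemmas \ref{second} and \ref{diag}(d). The higher cumulants tend to zero by Lemma \ref{diag}(b): either the factor $n^{-c}$ is present, or the normalization contains a power of $\ln n$.

(b) Let $n\le n'\le2n$. By multilinearity, $\wick{\Phi_{n'}^q}-\wick{\Phi_n^q}$ is a sum of Wick products containing the factor $\Phi_{n'}-\Phi_n$. By Lemma \ref{diag}(c) at sample size $n'$, its integral against $a$ is
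$$O_*(n^\epsilon S_n^{q/2}v_n^{1/2})=O_*(n^\epsilon v_n^{(1-q\kappa)/2}).$$
Sum along $n,2n,4n,\dots$. The same argument applies to $\Psi_n$.

(c) In the series $\Phi(\psi)$ or $\Psi(\psi)$, multiply the $i$th term by $\mathbf 1_{\{i\le k,\,|Y_i|\le k\}}$ before centring. The result is a fixed bounded variable, equal for $n\ge k$ to $S_n^{1/2}\int\psi\zeta$ with $\zeta$ a kernel field. By Lemma \ref{diag}(b), its mixed cumulants with $I_q(a)/\tau_q$ tend to zero. The method of moments gives asymptotic independence. As $k\to\infty$, the truncated series converges in $L^2$ to the full one.\fin

The next lemma allows us to pass from polynomials to general losses.

\begin{lmm}\label{varineq}
In the setting of Theorem \ref{T1}, there is a constant $C_0$, independent of $G\in\mathcal G$, such that
$$\limsup_n\tau_1^{-2}\Var J_n\le C_0\sup_x\E\,G(\mu(x)+\sigma(x)N)^2 .$$
\end{lmm}

\proof \emph{Step 1: truncation.} By (\ref{onetwo}) and Lemma \ref{second}(b), $\xi$ and $\eta$ are $O_*(1)$. Since $K\ge0$, we also have $|r_n^\ell|\le\max_{i\le n}|Y_i|$, so $Z_n=O_*(n)$.

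Put $T=\delta^{-1/40}$. Below, the constant in an exponent $C\epsilon$ depends only on $G$, and $\epsilon$ is so small that $n^{C\epsilon}\le T^{1/4}$ for large $n$. Let $\chi$ be a smooth compactly supported function on $\R^2$ with values in $[0,1]$, equal to one on the unit disc. Set
$$H(x,z)=G\Big(\frac{\mu_n(x)+g_n(x)z_1}{1+\delta g_n(x)z_2}\Big)\chi(n^{-\epsilon}z).$$
Let $\zeta=\sum_i\zeta^{(i)}$ be the pair $(\xi,\eta)$ with its $i$th term multiplied by $\mathbf 1_{\{|Y_i|\le n^\epsilon\}}$ before centring. Then
\begin{equation}\label{jump}
|\zeta^{(i)}(x)|\le Cn^\epsilon\delta_i\big(\mathbf 1_{\{|X_i-x|\le h_i\}}+v_i\big).
\end{equation}
Moreover $\zeta=(\xi,\eta)+O_*(n^{-A})$, and $J_n=\int\pi H(x,\zeta(x))dx+O_*(n^{-A})$ by (\ref{dec}). Write $G=G'_T+G''_T$, where $G'_T$ is the convolution of $G$ with a smooth probability density on $[-1,1]$ rescaled to $[-1/T,1/T]$. Let $H=H^s+H^r$ be the corresponding smooth and rough parts of $H$.

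\emph{Step 2: characteristic functions.} Let $W=t\cdot\zeta(x)+t'\cdot\zeta(y)$ with $|t|,|t'|\le T^2$, and let $\mathcal K_k$ be its $k$th cumulant. We claim that for each $A$ there is a fixed $k_0$ such that
\begin{equation}\label{cf}
\E e^{\mathrm iW}=\exp\Big(\sum_{k=2}^{k_0}\frac{\mathrm i^k\mathcal K_k}{k!}\Big)+O(n^{-A}).
\end{equation}
We use cumulant bounds of the type developed in \cite{SS}. The summands of $W$ are bounded by $\Delta=CT^3\delta$. By the moment formula, a joint cumulant of $k$ summands whose ordered indices have largest gap $j$ is at most $4k^k\Delta^ke^{-\rho j}$. There are at most $n\,k!\,(j+1)^{k-1}$ such tuples. Hence $|\mathcal K_k|\le n(Ck^3\Delta)^k$, with $C$ independent of $k$.

Let $k_1=2\lceil T^5\rceil$. For $k\le k_1$ and large $n$, the last bound is at most $n\delta^{k/2}$. So the orders $k_0<k\le k_1$ contribute $O(n^{-A})$ to
$$\Theta(z)=\sum_{k=2}^{k_1}\mathcal K_kz^k/k!,\qquad|z|\le2,$$
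if $k_0$ is large. By (\ref{onetwo}), the orders $3\le k\le k_0$ contribute $O(\delta^{1/2})$. Also $\mathcal K_2\le CT^4$. By Cauchy's estimate, the $j$th Taylor coefficient of $e^\Theta$ is at most $2^{-j}e^{CT^4}$ in modulus. For $j\le k_1$ it equals $\E W^j/j!$. Taylor's formula for $e^{\mathrm iW}$, with remainder of even order $k_1$, now gives
$$|\E e^{\mathrm iW}-e^{\Theta(\mathrm i)}|\le3\cdot2^{-k_1}e^{CT^4}.$$
This proves (\ref{cf}). By Esseen's concentration inequality and Lemma \ref{second}(b), the first coordinate of $\zeta$ therefore satisfies
\begin{equation}\label{anti}
\sup_uP\big(|\zeta_1(x)-u|\le1/T\big)\le\frac CT\int_{-T}^T|\E e^{\mathrm is\zeta_1(x)}|\,ds\le\frac CT .
\end{equation}

\emph{Step 3: the smooth part.} Write the exponent in (\ref{cf}) as $u+u'$, where $u'$ collects the terms involving both $x$ and $y$. Then
$$\E e^{\mathrm iW}-\E e^{\mathrm it\cdot\zeta(x)}\,\E e^{\mathrm it'\cdot\zeta(y)}=u'\int_0^1e^{u+su'}ds+O(n^{-A}).$$
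For a Gaussian field $\tilde\zeta$ with the same covariances, the same formula holds with the quadratic parts $u_2,u_2'$. We have $u_2+su_2'\le0$ on $[0,1]$, and $u-u_2$ and $u'-u_2'$ are $O(\delta^{1/2})$. So the two expressions differ by at most
$$C\big(|u'-u_2'|+\delta^{1/2}|u_2'|+n^{-A}\big).$$
By (\ref{onetwo}), the integral of this bound over $x,y$ is $O(T^5\delta^{1/2}\tau_1^2)$.

For every $k$, the Fourier transform of $H^s(x,\cdot)$ is at most $C_kn^{C\epsilon}(1+|t|/T)^{-k}$. Thus the frequencies beyond $T^2$ are negligible, and the integral of this bound over the others is $O(T^5)$. By Fourier inversion, replacing $\zeta$ by $\tilde\zeta$ changes $\Var\int\pi H^s$ by $O(T^{15}\delta^{1/2}\tau_1^2)=o(\tau_1^2)$.

Now expand $H^s(x,\tilde\zeta(x))$ in Hermite polynomials, and let $D_n^2=\sup_x\E H^s(x,\tilde\zeta(x))^2$. The covariance matrix of $\tilde\zeta(x)$ is uniformly nondegenerate, so the linear part has coefficients $O(D_n)$. By Lemma \ref{second}(c), it contributes at most $CD_n^2\tau_1^2$ to the variance. The covariance of the remaining parts at $x$ and $y$ is at most $CD_n^2$ times the square of the largest entry of $\Cov(\tilde\zeta(x),\tilde\zeta(y))$ in modulus \cite[Lemma 1]{Arc}. By Lemma \ref{second}(b), this also integrates to at most $CD_n^2\tau_1^2$. These constants do not depend on $G$. By dominated convergence, $\limsup D_n^2\le\sup_x\E\,G(\mu+\sigma N)^2$.

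\emph{Step 4: the rough part.} It remains to show that $F=\int\pi H^r(x,\zeta(x))dx$ has variance $o(\tau_1^2)$. Let $\Lambda(x)$ be the Lipschitz constant of $H^r(x,\cdot)$ on the disc of radius $n^{3\epsilon}\delta$ about $\zeta(x)$. Let $\mathsf m$ be the total variation measure of the second derivative of $G$, restricted to $[-Cn^\epsilon,Cn^\epsilon]$. Its mass is $O(n^{C\epsilon})$, and
$$\Lambda(x)\le Cn^{C\epsilon}/T+C\,\mathsf m\{u:|u-\mu_n(x)-g_n(x)\zeta_1(x)|\le2/T\}.$$
Hence $\E\Lambda(x)^4\le Cn^{C\epsilon}/T$, by (\ref{anti}) and Fubini's theorem.

Let $\E_i$ denote conditional expectation given the first $i$ observations. Let $F_i$ be $F$ with the terms $\zeta^{(j)}$, $i\le j\le i+n^\epsilon$, deleted. Its integrand is $\pi H^r(x,\zeta^-+\zeta^+)$, where $\zeta^-$ depends on times before $i$ and $\zeta^+$ on times after $i+n^\epsilon$. For fixed $z$, mixing gives
$$\|(\E_i-\E)H^r(x,z+\zeta^+)\|_2\le n^Ce^{-cn^\epsilon}.$$
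Both $|\zeta^-|$ and the Lipschitz constant of $H^r$ are bounded by powers of $n$. Using a grid of polynomial size in $z$, we conclude that $\E_iF_i$ is within $O(n^{-A})$ in $L^2$ of a function of the first $i-1$ observations. The martingale decomposition of $F$ therefore gives
$$\Var F\le2\sum_i\E(F-F_i)^2+O(n^{-A}).$$
We have $|F-F_i|\le C\sum_{i\le j\le i+n^\epsilon}\int|\zeta^{(j)}|\Lambda$. By (\ref{jump}) and the Cauchy--Schwarz inequality,
$$\sum_i\E(F-F_i)^2\le Cn^{C\epsilon}\sup_x\Big\|\sum_j\delta_j^2v_j\big(\mathbf 1_{\{|X_j-x|\le h_j\}}+v_j\big)\Big\|_2\,\|\Lambda(x)\|_4^2 .$$
By H3(ii), the square of the first norm is at most $C\tau_1^4+C\sum_j\delta_j^4v_j^3$. This is $O(\tau_1^4)$, because $\delta_jv_j$ is nonincreasing and so $\delta_j^2v_j\le Cj\delta_j^2v_j^2\le C\tau_1^2$. Thus $\Var F\le Cn^{C\epsilon}T^{-1/2}\tau_1^2=o(\tau_1^2)$.\fin

\begin{lmm}\label{nong}
Let $\kappa<1$ and $\Gamma(\psi)>0$. Then $\Phi(\psi)$ is not constant. If $Y_0$ is bounded or the observations are independent, it is not Gaussian.
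\end{lmm}

\proof As in the proof of Lemma \ref{second}(c), $\Phi(\psi)=\sum_i\gamma_i(L_i-\E L_i)$ with $\gamma_i=h_i^{d(1-\ell)}$. The same proof shows that the sum over $i>k$ has variance asymptotic to $\Gamma(\psi)\sum_{i>k}\gamma_i^2\asymp k\gamma_k^2$. By Davydov's inequality, its covariance with the sum over $i\le k$ is $O(\gamma_k^2)$. So the two sums cannot cancel.

Suppose that the observations are independent. For large $i$, the variable $L_i$ is not constant. It also has an atom, since it vanishes when $X_i$ is farther than $h_i$ from $\X$. By Cram\'er's decomposition theorem, $\Phi(\psi)$ is not Gaussian.

Suppose that $Y_0$ is bounded. Under H3(i), Theorem 1 of \cite{MPR} implies that a sum of $k\ge4$ consecutive centred terms bounded by $M$ exceeds $u$ in absolute value with probability at most $2\exp(-cu^2/(kM^2\ln^2k))$. Hence the sum over $k<i\le2k$ has sub-Gaussian norm $O(\gamma_k\sqrt k\ln k)=O(k^{-c})$. So $\Phi(\psi)$ is the sum of a bounded variable and a variable of arbitrarily small sub-Gaussian norm. It follows that $\E\exp(t\Phi(\psi)^2)<\infty$ for every $t$, which excludes a nondegenerate Gaussian law.\fin

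\section{Proofs of the main results}

\noindent{\it Proof of Theorem \ref{T1}.} First let $G$ be a polynomial. In (\ref{dec}), replace $1/(1+u)$, where $u=\delta g_n\eta$, by its Taylor polynomial $\Pi(u)$ of a sufficiently high fixed degree. The event $|u|>1/2$ has probability $O(n^{-A})$, and $Z_n=O_*(n)$. Hence
$$G(Z_n)=G\big((\mu_n+g_n\xi)\Pi(\delta g_n\eta)\big)+O_*(n^{-2}).$$
Let $a_{jk}(x)$ be the coefficients of this polynomial in (\ref{wick}). Then
\begin{equation}\label{exp}
J_n-\E J_n=\sum_{j+k\ge1}\int\pi a_{jk}\wick{\xi^j\eta^k}+O_*(n^{-2}).
\end{equation}
This expansion holds for every $\nu$ in H2.

When $\nu\ge1/(d+4)$, we have $\mu_n=\mu+O(n^{-c})$, so $a_{jk}=O(\delta)$ for $k\ge1$. By (\ref{onetwo}) and Lemma \ref{second}(b), the moments of $g_n\xi$ are those of $\sigma N$ up to $O(n^{-c})$. Gaussian integration by parts gives $\pi a_{q0}=a_q+O(n^{-c})$, where $a_q=\pi g^qG_q/(q!\,\sigma^q)$. Note that $a_1=\psi$. Since $\tau_q\le C\tau_1$, Lemma \ref{diag}(a) yields
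$$J_n-\E J_n=\sum_{q=1}^{\deg G}I_q(a_q)+O_*(n^{-c}\tau_1).$$

If $\kappa>1$, part (a) follows from Lemmas \ref{second}(a) and \ref{limits}(a), because $g^2fVR_\infty(0)=\sigma^2$ and $\tau_1^2\sim\beta_{2d(1-\ell)}v_n$. If $\kappa=1$, then $\tau_1^2\sim v_n\ln n$, while the terms with $q\ge2$ have variance $O(v_n)$. This gives (b). If $\kappa<1$, those terms are $O_*(n^{-c}S_n^{-1/2})$, and Lemma \ref{limits}(b) gives
$$S_n^{1/2}(J_n-\E J_n)=\Phi(\psi)+O_*(n^{-c}).$$

Now let $G\in\mathcal G$. Choose a centred Gaussian measure whose variance exceeds $\sup_x\sigma^2(x)$, and let $\|\cdot\|_*$ be its $L^2$ norm. Then $\sup_x\E\,G(\mu+\sigma N)^2\le C\|G\|_*^2$, and polynomials are dense for this norm. For a polynomial $P$, Lemma \ref{varineq} applied to $G-P$ shows that the normalized statistics for $G$ and $P$ are asymptotically within $C\|G-P\|_*$ in $L^2$.

The limits are continuous for the same norm. Indeed $\|\psi\|_\infty\le C\|G\|_*$, which controls $\Gamma(\psi)$ and $\|\Phi(\psi)\|_2$. The quadratic form $\Sigma^2$ is at most $C\|G\|_*^2$, by Parseval's identity and $0\le R_\infty\le R_\infty(0)$. Letting $P$ tend to $G$ proves the three limit statements. The last assertion of (c) is Lemma \ref{nong}.\fin

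\noindent{\it Proof of Corollary \ref{C1}.} Here $\kappa=4/d+2\ell$, so $\kappa\ge1$ exactly when $d(1-2\ell)\le4$. In that case the Gaussian limit in Theorem \ref{T1} is nondegenerate. Otherwise the limit is nondegenerate and not Gaussian. By the convergence of types theorem, no other centring and scaling can then give $\mathcal N(0,1)$.\fin

\noindent{\it Proof of Theorem \ref{T2}.} Apply (\ref{exp}) to $G(z)=z^2$, that is, to the polynomial $(\mu_n+g_n\xi)^2\Pi(\delta g_n\eta)^2$. By H2, both $\delta\lambda_n=h_n^2$ and $\delta/\lambda_n=(nh_n^{d+2})^{-1}$ are $O(n^{-c})$. Therefore
$$a_{10}=\lambda_n\big(2gb+O(n^{-c})\big),\qquad a_{20}=g^2+O(n^{-c}),$$
and $a_{jk}=O(\delta(1+\lambda_n^2))=O(n^{-c}\lambda_n)$ for $k\ge1$. The coefficients with $j>2$ vanish. By Lemma \ref{diag}(a),
\begin{equation}\label{ise}
Q_n-\E Q_n=\lambda_nI_1(\psi)+I_2(\pi g^2)+O_*\big(n^{-c}(\lambda_n\tau_1+\tau_2)\big).
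\end{equation}
If $\kappa\ge1$, Lemma \ref{limits}(a) proves (a).

Suppose that $\kappa<1$. Since $\lambda_nS_n^{-1/2}=h_n^{2+d\ell}$, the first term of (\ref{ise}) equals
$$h_n^{2+d\ell}\big(\Phi(\psi)+O_*(n^{-c})\big).$$
If $d(1-2\ell)\le4$, then $2\kappa>4/d+4\ell\ge1$. So the second term is asymptotically normal, with variance asymptotic to $h_n^d\varsigma^2\|R_\infty\|_2^2$. When $d(1-2\ell)<4$ it dominates the first, which completes (a). When $d(1-2\ell)=4$ we have $h_n^{2+d\ell}=h_n^{d/2}$, and Lemma \ref{limits}(c) gives (c).

If $d(1-2\ell)>4$, then
$$\tau_2\le C\big(\sqrt{v_n\ln n}+S_n^{-1}\big)=O(n^{-c}h_n^{2+d\ell}),$$
because $S_nh_n^{2+d\ell}=nh_n^{d(1-\ell)+2}\ge cn^c$. With Lemma \ref{diag}(a), this proves (b). The final assertion follows from Lemma \ref{nong} and convergence of types, together with Cram\'er's theorem in case (c).\fin

\noindent{\it Proof of Theorem \ref{T3}.} Now $\mu_n=0$. We have $\Pi(u)^2=1-2u+O(u^2)$ near $0$, and $\E\xi\eta=O(n^{-c})$ by Lemma \ref{second}(b). Hence
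$$a_{10}=O(n^{-c}\delta),\qquad a_{01}=-2\delta\big(g\sigma^2+O(n^{-c})\big),\qquad a_{20}=g^2+O(n^{-c}).$$
The other coefficients in (\ref{exp}) have $j+k\ge2$ and are $O(\delta)$. Therefore
$$Q_n-\E Q_n=I_2(\pi g^2)-\frac2{nh_n^{d(1-\ell)}}\int\pi g\sigma^2\Psi_n+O_*\big(n^{-c}(\tau_2+\delta\tau_1)\big).$$
The middle term has $L^2$ norm $O(\delta\tau_1)$. If $\kappa\ge1$, then $\delta\tau_1=o(v_n^{1/2})$. If $\kappa<1$, then $\delta\tau_1\asymp(nh_n^{d(1-\ell)})^{-1}\asymp v_n^{\kappa-\ell}$. In case (a) we thus have $\delta\tau_1=o(\tau_2)$ and $2\kappa\ge1$, and Lemma \ref{limits}(a) applies.

In cases (b) and (c), the inequality $\kappa>2\ell$ forces $\kappa<1$. In case (b) with $\ell>0$, we have $\tau_2=O(n^{-c}v_n^{\kappa-\ell})$, so only the middle term remains. In case (b) with $\ell=0$, the normalization is $S_n$ and $2\kappa<1$, so both terms converge by Lemma \ref{limits}(b). In case (c), we have $2\kappa>1$ and $nh_n^{d(1-\ell)}\tau_2$ converges, so Lemma \ref{limits}(c) applies.

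It remains to prove the last assertion of (b). For $\ell=0$ and independent observations,
$$M_k=\int\pi g^2(\Phi_k^2-\E\Phi_k^2)-2\int\pi g\sigma^2\Psi_k$$
is a martingale that converges in $L^2$ to the stated limit. If this limit were Gaussian or constant, Jensen's inequality would give $\sup_k\E\exp(tM_k^2)<\infty$ for some $t>0$.

Let $x_0$ be the centre of a ball on which $\pi$ is bounded away from zero. Since $Y_0$ is bounded and $V(x_0)>0$, the event
$$\{|X_i-x_0|\le h_k\ \text{ and }\ U_i\ge c\ \text{ for all }i\le k\}$$
has probability at least $(cv_k)^k\ge e^{-Ck\ln k}$ for large $k$. On this event $\Phi_k=\sum_{i\le k}K_iU_i$ is nonnegative, and its integral over $\{|x-x_0|\le3h_k\}$ is at least $ckv_k$. By the Cauchy--Schwarz inequality, $\int\pi g^2\Phi_k^2\ge ck^2v_k$. The other terms of $M_k$ are $O(kv_k)$. So $M_k\ge ck$ on the event, and
$$\E\exp(tM_k^2)\ge\exp(tc^2k^2-Ck\ln k)\to\infty .$$
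This contradiction completes the proof.\fin

\begin{thebibliography}{00}
\bibitem{AL} Ahmad, I. and Lin, P.E. (1976). Nonparametric sequential estimation of a multiple regression function. {\it Bull. Math. Statist.} 17, 63--75.
\bibitem{Amiri1} Amiri, A. (2012). Recursive regression estimators with application to nonparametric prediction. {\it J. Nonparametr. Stat.} 24, 169--186.
\bibitem{Amiri2} Amiri, A. (2012). Asymptotic normality of recursive estimators under strong mixing conditions. arXiv:1211.5767.
\bibitem{Arc} Arcones, M.A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. {\it Ann. Probab.} 22, 2242--2274.
\bibitem{Quant} {\it Asymptotic distribution and variance reduction of recursive kernel conditional distribution and quantile estimators.} Preprint, arXiv:2612.45648.
\bibitem{BR} Bickel, P.J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. {\it Ann. Statist.} 1, 1071--1095.
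\bibitem{BM} Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. {\it J. Multivariate Anal.} 13, 425--441.
\bibitem{CH} Cs\"org\H{o}, M. and Horv\'ath, L. (1988). Central limit theorems for $L_p$-norms of density estimators. {\it Probab. Theory Related Fields} 80, 269--291.
\bibitem{DW} Devroye, L. and Wagner, T.J. (1980). On the $L^1$ convergence of kernel estimators of regression functions with applications in discrimination. {\it Z. Wahrsch. Verw. Gebiete} 51, 15--25.
\bibitem{DM} Dobrushin, R.L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. {\it Z. Wahrsch. Verw. Gebiete} 50, 27--52.
\bibitem{GMZ} Gin\'e, E., Mason, D.M. and Zaitsev, A.Yu. (2003). The $L_1$-norm density estimator process. {\it Ann. Probab.} 31, 719--768.
\bibitem{GS} Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In {\it Dependence in Probability and Statistics}, Birkh\"auser, 21--71.
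\bibitem{Hall} Hall, P. (1984). Integrated square error properties of kernel estimators of regression functions. {\it Ann. Statist.} 12, 241--260.
\bibitem{HM} H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. {\it Ann. Statist.} 21, 1926--1947.
\bibitem{KLNS} Kaj, I., Leskel\"a, L., Norros, I. and Schmidt, V. (2007). Scaling limits for random fields with long-range dependence. {\it Ann. Probab.} 35, 528--550.
\bibitem{MPR} Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In {\it High Dimensional Probability V}, IMS Collections 5, 273--292.
\bibitem{NB} Nadaraya, E. and Babilua, P. (2007). On the Wolverton--Wagner estimate of a distribution density. {\it Bull. Georgian Natl. Acad. Sci.} 175.
\bibitem{Riv} Rivasseau, V. (1991). {\it From Perturbative to Constructive Renormalization.} Princeton University Press.
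\bibitem{RT} Roussas, G.G. and Tran, L.T. (1992). Asymptotic normality of the recursive kernel regression estimate under dependence conditions. {\it Ann. Statist.} 20, 98--120.
\bibitem{SS} Saulis, L. and Statulevi\v{c}ius, V.A. (1991). {\it Limit Theorems for Large Deviations.} Kluwer.
\bibitem{TY} Takahata, H. and Yoshihara, K. (1987). Central limit theorems for integrated square error of nonparametric density estimators based on absolutely regular random sequences. {\it Yokohama Math. J.} 35, 95--111.
\bibitem{Taqqu} Taqqu, M.S. (1979). Convergence of integrated processes of arbitrary Hermite rank. {\it Z. Wahrsch. Verw. Gebiete} 50, 53--83.
\end{thebibliography}

\end{document}
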